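\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\en}{\epsilon_n}
\newcommand{\vs}{\varsigma}
\newcommand{\clip}{\operatorname{clip}}

\title{Regression Rates and Faster in Mildly Ill-posed Nonparametric IV Models
with a Smooth First Stage or Supply Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The standard minimax rates for nonparametric instrumental variables (NPIV) regression use only a conditional moment restriction. We show that they improve when the equation that determines the regressor is smooth in the observed variables. That equation is unknown. Its unobserved heterogeneity is independent of the instruments but may have any dimension. We assume sub-Gaussian errors, a smooth instrument distribution, and mild ill-posedness of order $\vs$ in a local Kolmogorov--Smirnov form. Rates are in sup-norm on interior sets, and $s$ measures the smoothness of the second equation. First, in a triangular system whose first stage is invertible in the instrument, a structural function of smoothness $\beta>d/2$ is estimable at the optimal \emph{regression} rate once $s\ge\beta(1+2\vs/d)$. Second, in a market with upward-sloping supply and independent cost and income shifters, a monotone Lipschitz demand function with smoothness $\beta>1$ in income is estimable at the \emph{one-dimensional} rate $(\log n/n)^{\beta/(2\beta+1)}$ once $s\ge2\beta(1+\vs)$. This is faster than is possible with randomized prices. Third, in that market exact consumer surplus is estimable at a rate whose exponent tends to $1/2$ as $s$ grows. For integer $\vs\ge2$ we also find the minimax rate below the thresholds, in the market and in the scalar triangular system.
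\end{abstract}

\section{Introduction}

An instrument is usually justified by what is known about how the regressor is determined. The NPIV model of Newey and Powell (2003),
\begin{equation}\label{npiv}
Y=h_0(X)+u,\qquad E[u\mid W]=0,
\end{equation}
keeps one implication of that knowledge, and the resulting rates are slow. Write $\en=(\log n)/n$. Suppose $h_0$ has H\"older smoothness $\beta$ in $d$ variables and conditioning on $W$ smooths by $\vs$ derivatives. Chen and Christensen (2018) proved that the optimal sup-norm rate is then $\en^{\beta/(2\beta+2\vs+d)}$, against $\en^{\beta/(2\beta+d)}$ in regression (Stone, 1982). The usual way to avoid this loss is a control function, which requires the first stage to have one unobservable per regressor.

We show that no such restriction on heterogeneity is needed. We add to (\ref{npiv}) an equation for $X$ that is smooth in the observed variables. Its unobservable $V$ is independent of the instruments, takes values in any measurable space, and need not enter smoothly or monotonically.

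Our first result concerns the triangular system $X=g(W,V)$. We construct an estimator with sup-norm rate
\begin{equation}\label{rateT}
\en^{\beta/(2\beta+d)}+\en^{s/(2s+2\vs+d)} ,
\end{equation}
where $s$ measures the smoothness of the first stage and of the law of $W$. The roughness of $h_0$ and the ill-posedness now appear in different terms. For any finite $\vs$, a sufficiently smooth first stage gives Stone's rate.

Our second result concerns supply and demand. Here $X=(P,Z)$ consists of price and income, and price responds to the quantity demanded along an upward-sloping supply curve. The rate becomes
\begin{equation}\label{rateM}
\en^{\beta/(2\beta+1)}+\en^{s/(2s+2\vs+2)} .
\end{equation}
Price has dropped out of the first term, and demand need only be Lipschitz in price. Equilibrium data can therefore reveal demand faster than an experiment that randomizes prices. For a demand function with smoothness $\beta$ in price and income, the exponents of $\en$ compare as follows.
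\begin{center}
\begin{tabular}{lcc}
\hline
 & Exponent & $\beta=2,\ \vs=3$\\ \hline
Moment restriction (\ref{npiv}) only & $\beta/(2\beta+2\vs+2)$ & $1/6$\\
Randomized prices & $\beta/(2\beta+2)$ & $1/3$\\
Triangular system, $s\ge\beta(1+\vs)$ & $\beta/(2\beta+2)$ & $1/3$\\
Upward-sloping supply, $s\ge2\beta(1+\vs)$ & $\beta/(2\beta+1)$ & $2/5$\\ \hline
\end{tabular}
\end{center}
Large values of $s$ arise in ordinary models. The linear random-coefficient equations of Section \ref{s-ex} allow every $s$.

Third, we prove matching lower bounds. The first term of (\ref{rateT}) is unimprovable for every $d$ and $\vs$. For integer $\vs\ge2$, (\ref{rateM}) is the minimax rate, and so is (\ref{rateT}) when $d=1$. Finally, we estimate exact consumer surplus in the market at the rate given by the second term of (\ref{rateM}) alone.

Both upper bounds come from one observation: although $h_0$ may be rough, it is a \emph{smooth function of a regression that can be estimated directly}. In the triangular system this regression is $E[Y\mid X]$. In the market it is the distribution function of price given income. The instruments are needed only to recover the smooth function, and a mildly ill-posed problem with a very smooth unknown is almost parametric.

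The ill-posed rates go back to Hall and Horowitz (2005) and Chen and Reiss (2011). They have since been attained adaptively in sup-norm (Chen, Christensen and Kankanala, 2025). Related rates are known for kernel methods (Meunier et al., 2024), for models with covariates (Shen et al., 2025) and for integrals over submanifolds (Chen and Gao, 2025). These papers work with (\ref{npiv}) alone, so their lower bounds do not conflict with our results. Chetverikov and Wilhelm (2017) allow multidimensional heterogeneity and obtain gains from monotonicity when $h_0$ is nearly flat. Dunker et al.\ (2014) use full independence of $u$ and $W$, which leads to a nonlinear ill-posed problem. Control functions (Newey, Powell and Vella, 1999; Imbens and Newey, 2009) avoid the inversion, but generally fail under multidimensional heterogeneity or simultaneity (Kasy, 2011; Blundell and Matzkin, 2014). Matzkin (2008, 2015) and Berry and Haile (2018) exploit the density of equilibrium outcomes in systems with one shock per equation. Our supply side is instead heterogeneous in the manner of Angrist, Graddy and Imbens (2000).

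Several ingredients have antecedents. The argument for Lemma \ref{l-rep}(1) is a higher-order version of the one used for discontinuity and kink designs by Lee (2008) and Card et al.\ (2015). Correcting a confounded regression by a simpler bias function appears in Kallus, Puli and Shalit (2018). Horowitz (1996) showed that conditional distribution functions yield root-$n$ estimates of an unknown transformation. Our criterion is a multiscale statistic like those of D\"umbgen and Spokoiny (2001) and Armstrong (2014).

Section \ref{s-est} describes the models and the estimator. Section \ref{s-rates} gives upper bounds, lower bounds and examples. Section \ref{s-wel} treats confidence bands and welfare, and Section \ref{s-end} concludes. Appendix \ref{a-lem} contains auxiliary lemmas and Appendix \ref{a-proofs} the proofs.

\section{Estimator and motivating models}\label{s-est}

The regressor takes values in $[0,1]^d$. Fix closed rectangles $\X_0$ and $\X_1$ with nonempty interiors such that $\X_0\subset\operatorname{int}\X_1$ and $\X_1\subset(0,1)^d$. We estimate $h_0$ on $\X_0$.

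\textbf{Triangular system.} Let $X=g(W,V)$ with $V$ independent of $W$. Among units with the same $V$, the regressor is a smooth transformation of the instrument and so has a smooth density. By Bayes' rule the mix of types at $X=x$ changes smoothly with $x$. Hence $b(x)=E[u\mid X=x]$ is smooth, and
\begin{equation}\label{repT}
h_0(x)=H_0(x,m(x)),\qquad m(x)=E[Y\mid X=x],\qquad H_0(x,r)=r-b(x).
\end{equation}

\textbf{Market.} Let $X=(P,Z)$ and $W=(W_1,Z)$, where $W_1$ shifts costs and $Z$ is market income. Write $\X_1=\mathcal P_1\times\mathcal Z_1$. Price solves
\begin{equation}\label{price}
P=g\big(W_1,h_0(P,Z),V\big).
\end{equation}
The textbook system has demand $Y=h_0(P,Z)+u$ and inverse supply $P=g_0(W_1,Y,V_0)$. It is the case $V=(V_0,u)$ and $g(w,y,V)=g_0(w,y+u,V_0)$. Equation (\ref{price}) also covers mismeasured quantities, and sellers who respond to only part of the demand shock.

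When demand slopes down and supply slopes up, $P\le p$ exactly when the supply price of the quantity demanded at $p$ is at most $p$. Therefore
\begin{equation}\label{Gam}
m(p,z):=\PP(P\le p\mid Z=z)=\Gamma\big(p,h_0(p,z)\big),\qquad
\Gamma(p,y):=\PP\big(g(W_1,y,V)\le p\big).
\end{equation}
The function $\Gamma$ does not involve $h_0$, and averaging over the cost shifter makes it smooth. Inverting it in $y$ gives
\begin{equation}\label{repM}
h_0(p,z)=H_0\big(p,m(p,z)\big)
\end{equation}
with $H_0$ smooth. Estimating $m$ requires no smoothing over prices. To treat both models together we write $H(x,r)$ for $H(p,r)$ in the market.

\textbf{The estimator.} Split the random sample into three parts. To simplify notation let each have size $n$. The third part is used only in Section \ref{s-cs}.

\emph{Step 1.} Use the first part to compute an undersmoothed estimate $\wh m$ on $\X_1$. In the triangular system, divide $\X_1$ into congruent cells with sides of order $t=(\log^2n/n)^{1/d}$ and fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares in each cell. In the market, divide $\mathcal Z_1$ into equal bins of width $t\asymp\en^{1/2}$ and take the empirical distribution function of price in each bin.

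\emph{Step 2.} For a vector $v$ indexed by the second part, define
\[
\|v\|_n=\max_D\frac{1}{\sqrt{n\,n_D}}\Big|\sum_{i:\,W_i\in D}v_i\Big|,\qquad n_D=\#\{i:W_i\in D\},
\]
where $D$ ranges over rectangles (products of intervals) with $n_D\ge1$. Let $h_{H,k,\mu}(x)$ equal $H(x,\mu(x))$ on $\X_1$ and $k(x)$ elsewhere. Choose $(\wh H,\wh k)$ to minimize, up to an error $1/n$,
\begin{equation}\label{crit}
\|Y-h_{H,k,\wh m}(X)\|_n\qquad\text{over }H\in\mathcal G,\ k\in\mathcal H .
\end{equation}
In the triangular system $\mathcal G=\{r-\wt b(x):\|\wt b\|_{C^s(\X_1)}\le M\}$. In the market $\mathcal G=\{H:\|H\|_{C^s(\mathcal P_1\times[0,1])}\le M\}$. The class $\mathcal H$ is the smoothness ball for $h_0$ specified below, and $M\geq1$ is a constant at least as large as that of Lemma \ref{l-rep}. Problem (\ref{crit}) is convex and does not use $\vs$.

\emph{Step 3.} Report $\wh h(x)=\wh H(x,\wt m(x))$, where $\wt m$ is an optimally smoothed estimate of $m$. We again use piecewise polynomial least squares of degree $\lceil\beta\rceil-1$. In the triangular system the cells have sides of order $\en^{1/(2\beta+d)}$. In the market we regress $1\{P\le p\}$ on $Z$ with bins of width of order $\en^{1/(2\beta+1)}$. There $p$ is rounded to a grid in $\mathcal P_1$ of mesh at most $1/n$, and the fit is truncated to $[0,1]$.

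\section{Optimal sup-norm convergence rates}\label{s-rates}

\textbf{Notation.} For an integer $s$, $\|\cdot\|_{C^s}$ is the largest sup-norm of a derivative of order at most $s$. The H\"older ball of order $\beta$ and radius $L$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The closed ball with center $x$ and radius $\ell$ is $\mathbb B(x,\ell)$. Constants $C$ and $c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(d,\beta,s,\vs,L,M,\X_0,\X_1)$. An event holds with high probability (whp) if its probability is at least $1-C/n$.

\textbf{Measure of ill-posedness.} Let $T\phi(w)=E[\phi(X)\mid W=w]$. We measure the size of $T\phi$ by the variance-weighted Kolmogorov--Smirnov norm
\[
\|T\phi\|_*=\sup_D\frac{|E[\phi(X)1\{W\in D\}]|}{\PP(W\in D)^{1/2}},
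\]
where $D$ ranges over rectangles of positive probability.

\subsection{Sup-norm convergence rates}

The first two assumptions apply to both models. Throughout, $L\ge1$ and $\vs\ge0$.

\begin{assumption}\label{a1}
(i) $X\in[0,1]^d$, and $W\in\R^d$ has continuous marginal distributions. (ii) Model (\ref{npiv}) holds and $E[\exp(u^2/L)\mid W]\le L$.
\end{assumption}

\begin{assumption}[Mild ill-posedness]\label{a2}
For every ball $\mathbb B(x,\ell)\subset\X_1$ and every bounded measurable $\phi$ that is continuous on this ball,
\[
\min_{\mathbb B(x,\ell)}|\phi|\le L\,\ell^{-\vs-d/2}\,\|T\phi\|_* .
\]
\end{assumption}

\begin{assumption}[Triangular system]\label{a3}
Let $\beta>d/2$ and let $s\ge\beta$ be an integer.
\begin{itemize}
\item[(i)] $h_0$ lies in the H\"older ball $\mathcal H$ of order $\beta$ and radius $L$. On $\X_1$ the density of $X$ is at least $1/L$ and $E[\exp(u^2/L)\mid X]\le L$.
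\item[(ii)] $X=g(W,V)$, where $V$ is independent of $W$, and $E[u\mid V,W]=E[u\mid V]$.
\item[(iii)] For $x\in\X_1$ and $w\in\R^d$, $g(w,v)=x$ if and only if $w=\gamma(x,v)$. Each map $\gamma(\cdot,v)$ has a nonsingular Jacobian and continuous derivatives of orders $1,\dots,s+1$ bounded by $L$. The density of $W$ satisfies $\|f_W\|_{C^s(\R^d)}\le L$.
\end{itemize}
\end{assumption}

\begin{assumption}[Market]\label{a4}
Let $d=2$, $\beta>1$, and let $s\ge\max\{\beta,3\}$ be an integer.
\begin{itemize}
\item[(i)] $h_0$ lies in the set $\mathcal H$ of $L$-Lipschitz functions whose sections $z\mapsto h(p,z)$ belong to the H\"older ball of order $\beta$ and radius $L$. It is nonincreasing in $p$, and $\partial_zh_0\ge1/L$.
\item[(ii)] Equation (\ref{price}) holds with $g$ nondecreasing in its second argument. The variables $W_1$, $Z$, $V$ are mutually independent. On $\mathcal Z_1$ the density of $Z$ lies in $[1/L,L]$.
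\item[(iii)] For $p\in\mathcal P_1$ and $w,y\in\R$, $g(w,y,v)\le p$ if and only if $w\le\gamma(p,y,v)$. Each map $\gamma(\cdot,\cdot,v)$ has continuous derivatives of orders $1,\dots,s$ bounded by $L$. The distribution function of $W_1$ satisfies $\|F_{W_1}\|_{C^s(\R)}\le L$.
\item[(iv)] $\partial_y\Gamma\le-1/L$ on $\mathcal P_1\times h_0(\X_1)$.
\end{itemize}
\end{assumption}

The \emph{triangular model} consists of Assumptions \ref{a1}, \ref{a2} and \ref{a3}. The \emph{market model} consists of Assumptions \ref{a1}, \ref{a2} and \ref{a4}.

\textbf{Discussion of assumptions.} Assumption \ref{a2} holds if some average of $\phi$ over $\mathbb B(x,\ell)$ can be written as $E[q(W)\phi(X)]$ with a function $q$ of polynomial size in $1/\ell$. Indeed, let $q\in C^d(\R^d)$ vanish outside a bounded rectangle $D_0$. Then $q(w)=\int_{D_0}\partial_1\cdots\partial_dq(a)\,1\{w\in D_0,\,w\ge a\}\,da$, so
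\begin{equation}\label{rect}
|E[q(W)\phi(X)]|\le\PP(W\in D_0)^{1/2}\,\|\partial_1\cdots\partial_dq\|_{L^1}\,\|T\phi\|_* .
\end{equation}
The usual link condition $\|\phi\|_{H^{-\vs}}\le C\|T\phi\|_{L^2(W)}$ gives the inequality of Assumption \ref{a2} with $\|T\phi\|_{L^2(W)}$ on the right. Since $\|T\phi\|_*\le\|T\phi\|_{L^2(W)}$, our condition asks for more in this respect. It takes the place of an approximation condition on the instrument sieve. In other respects it asks for less, because it is local and one-sided. We use no stability condition on sieve projections.

In Assumptions \ref{a3} and \ref{a4}, $\gamma$ gives the instrument value that would produce a given regressor value or price. That value may lie outside the support of the instrument, so there is no large-support condition. The bound on the derivatives of $\gamma$ does require every unit to respond to the instrument. Assumption \ref{a4}(iv) says that higher demand strictly raises prices in distribution, so supply is not horizontal in every market.

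\begin{lemma}\label{l-rep}
There is a constant $M_0$, depending only on $(d,s,L)$, with the following properties.\\
(1) Under Assumptions \ref{a1} and \ref{a3}, (\ref{repT}) holds on $\X_1$ with $\|b\|_{C^s(\X_1)}\le M_0$. The density of $X$ on $\X_1$ is at most $M_0$.\\
(2) Under Assumption \ref{a4}, (\ref{Gam}) and (\ref{repM}) hold on $\X_1$, with $\|\Gamma\|_{C^s(\mathcal P_1\times\R)}\le M_0$ and $\|H_0\|_{C^s(\mathcal P_1\times[0,1])}\le M_0$.
\end{lemma}

Part (2) does not reduce to part (1). In the textbook market, let $\Gamma_1(p,y)=E[u1\{g(W_1,y,V)\le p\}]$. Then
\[
E[u\mid P=p,Z=z]=\frac{\partial_p\Gamma_1+\partial_y\Gamma_1\,\partial_ph_0}{\partial_p\Gamma+\partial_y\Gamma\,\partial_ph_0}\bigg|_{y=h_0(p,z)} .
\]
The least squares bias involves $h_0$ and its price derivative, so it need not be smoother than $h_0$.

The next theorem bounds the part of the error that comes from the inverse problem. Put
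\[
\eta_n=\en^{s/(2s+2\vs+d)} .
\]

\begin{theorem}\label{t-main}
In the triangular model and in the market model, whp,
\[
\sup_{x\in\X_0}\big|\wh H(x,m(x))-h_0(x)\big|\le C\eta_n .
\]
In the triangular model, the derivatives of this difference of order $|\alpha|<s$ are whp bounded on $\X_0$ by $C\en^{(s-|\alpha|)/(2s+2\vs+d)}$.
\end{theorem}

The function $\wh H$ is $M$-Lipschitz in $r$. Any estimator of $m$ (with values in $[0,1]$ in the market) therefore yields an estimator of $h_0$ with the same accuracy, up to a constant factor and the term $\eta_n$. For the choice in Step 3 we obtain the following.

\begin{corollary}\label{c-rate}
(1) In the triangular model, for $0\le|\alpha|<\beta$, whp,
\[
\sup_{\X_0}|\partial^\alpha\wh h-\partial^\alpha h_0|\le C\Big(\en^{(\beta-|\alpha|)/(2\beta+d)}+\en^{(s-|\alpha|)/(2s+2\vs+d)}\Big),
\]
with derivatives of $\wh h$ taken cell by cell. The first term dominates when $s\ge\beta(1+2\vs/d)$.\\
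(2) In the market model, whp,
\[
\sup_{\X_0}|\wh h-h_0|\le C\Big(\en^{\beta/(2\beta+1)}+\en^{s/(2s+2\vs+2)}\Big).
\]
The first term dominates when $s\ge2\beta(1+\vs)$.
\end{corollary}

Suppose instead that prices are randomized, so that the law of $(P,Z)$ does not depend on $h_0$. Stone's lower bound $\en^{\beta/(2\beta+2)}$ then applies, even if $h_0$ is also $\beta$-smooth in price. The shape restrictions do not affect it, because small bumps added to $2-p+z$ respect them. The rate in part (2) is strictly faster as soon as $s>\beta(1+\vs)$.

\subsection{Lower bounds}

We call $r_n$ a lower bound for $\partial^\alpha h_0$ in a model if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wh g}\ \sup\ \PP\Big(\sup_{\X_0}|\wh g-\partial^\alpha h_0|\ge c\,r_n\Big)>0 .
\]
The infimum is over all estimators. The outer supremum is over all structures that satisfy the assumptions of the model.

\begin{theorem}\label{t-lb}
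Let $L$ be sufficiently large.\\
(1) In the triangular model, the first term in Corollary \ref{c-rate}(1) is a lower bound for $\partial^\alpha h_0$. If $d=1$ and $\vs\ge2$ is an integer, so is the second.\\
(2) In the market model with $\vs\ge2$, the first term in Corollary \ref{c-rate}(2) is a lower bound for $h_0$. If $\vs$ is also an integer, so is the second.
\end{theorem}

Where both terms are lower bounds, the thresholds in Corollary \ref{c-rate} for estimating $h_0$ are necessary as well as sufficient. At $s=\beta$ the second term is the rate of Chen and Christensen (2018). The gain therefore comes from the extra smoothness of the second equation, and not from the form of Assumption \ref{a2}.

The first bound in part (2) is proved within the textbook system. The second uses errors $u$ that are only mean independent of $W$, as the market model permits.

\subsection{Models with random coefficients}\label{s-ex}

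Let $\clip(x)=\min\{1,\max\{0,x\}\}$. Let $W_1$ be standard normal and $Z$ uniform on $[0,1]$, independent of each other and of $V=(A,B,\Lambda,u)$. Let $A$ be standard Laplace, $B$ Pareto on $[1,\infty)$ and $\Lambda$ uniform on $[0,1]$, mutually independent. The error $u$ is bounded, has mean zero, and may depend on $(A,B,\Lambda)$ in any way.

\begin{proposition}\label{p-ex}
For every admissible $s$, the following hold with $L$ large enough.\\
(a) If $X=\clip(A+BW_1)$, $W=W_1$, and $h_0$ has H\"older smoothness $\beta>1/2$, the triangular model holds with $\vs=3$.\\
(b) If $P=\clip(A+BW_1+h_0(P,Z))$ and $h_0$ is as in Assumption \ref{a4}(i), the market model holds with $\vs=3$.\\
(c) If $P=\clip(A+BW_1+\Lambda h_0(P,Z))$, and $h_0$ is as in Assumption \ref{a4}(i) with $h_0\in C^7$ and $h_0\ge1$, the market model holds with a finite $\vs$ that does not depend on $s$.
\end{proposition}

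Setting $A_0=A-\Lambda u$ shows that (c) is a textbook market with inverse supply $\clip(A_0+BW_1+\Lambda Y)$. Its intercept, cost pass-through and slope are all random. The estimator uses none of this parametric structure.

\section{Uniform inference and welfare functionals}\label{s-wel}

\subsection{Uniform confidence bands}

By Theorem \ref{t-main}, a band for $h_0$ can be obtained from a band for the regression $m$, which involves no endogeneity.

\begin{corollary}\label{c-band}
In either model, let the intervals $\mathcal C_n(x)$ cover $m(x)$ simultaneously over $\X_0$ with probability at least $1-\alpha_0+o(1)$. In the market take them inside $[0,1]$. If $a_n/\eta_n\to\infty$, the intervals
\[
\{\wh H(x,r)+a:\ r\in\mathcal C_n(x),\ |a|\le a_n\}
\]
cover $h_0(x)$ simultaneously over $\X_0$ with probability at least $1-\alpha_0+o(1)$. Their widths are at most $M|\mathcal C_n(x)|+2a_n$.
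\end{corollary}

If $s$ is strictly above the threshold in Corollary \ref{c-rate}, one may take $a_n$ to be the first term of the rate for $h_0$ divided by $\log n$. This enlargement is negligible relative to that rate and does not require the value of $\vs$.

\subsection{Exact consumer surplus and deadweight loss}\label{s-cs}

Consider the market model and a price increase from $p^0$ to $p^1$ at income $z^1$. Write $\tau=(p^0,p^1,z^1)$. Compensated income solves $\zeta'(p)=h_0(p,\zeta(p))$ with $\zeta(p^1)=z^1$. Following Hausman (1981) and Hausman and Newey (1995), exact consumer surplus and deadweight loss are
\[
\mathsf S(\tau)=z^1-\zeta(p^0),\qquad \mathsf D(\tau)=\mathsf S(\tau)-(p^1-p^0)h_0(p^1,z^1).
\]
Let $\mathcal T$ be the set of $\tau$ whose path $\{(p,\zeta(p)):p^0\le p\le p^1\}$ stays at distance at least $1/L$ from the complement of $\X_0$.

We integrate the equation in the income direction, so that every step uses fresh observations. Take the bins of width $t$ from Step 1. Let $z_0$ be the bin edge nearest to $z^1$, and put $z_j=z_0-jt$. Let $\check m_j$ be the empirical distribution function of price in the bin $[z_{j+1},z_j)$, computed from the third part of the sample. Let $\pi_0$ be $p^1$ rounded to a multiple of $1/n$, and iterate
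\begin{equation}\label{euler}
\pi_{j+1}=\pi_j-\frac{t}{\max\{\wh H(\pi_j,\check m_j(\pi_j)),\,1/(2L)\}} .
\end{equation}
Stop at the first $J$ with $\pi_J\le p^0$ or $(\pi_J,z_J)\notin\X_0$. Set $\wh{\mathsf S}(\tau)=z^1-z_J$ and $\wh{\mathsf D}(\tau)=\wh{\mathsf S}(\tau)-(p^1-p^0)\wh h(p^1,z^1)$.

\begin{theorem}\label{t-cs}
In the market model with $h_0\ge1/L$ on $\X_1$, whp,
\[
\sup_{\mathcal T}|\wh{\mathsf S}-\mathsf S|\le C\en^{s/(2s+2\vs+2)},\qquad
\sup_{\mathcal T}|\wh{\mathsf D}-\mathsf D|\le C\Big(\en^{\beta/(2\beta+1)}+\en^{s/(2s+2\vs+2)}\Big).
\]
\end{theorem}

The exponent for consumer surplus does not depend on $\beta$. In the markets of Proposition \ref{p-ex} it can be made arbitrarily close to $1/2$. By comparison, the integral of a bivariate regression function along a known curve has minimax rate $n^{-\beta/(2\beta+1)}$ (Chen and Gao, 2025). We do not claim that the exponent for consumer surplus is optimal at a fixed $s$.

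\section{Conclusion}\label{s-end}

In both systems, the cost of ill-posedness is governed by the smoothness of the equation for the regressor. When that equation is smooth enough, mild ill-posedness has no effect on the sup-norm rate, and feedback from quantity to price improves it.

\textbf{Severe ill-posedness.} Replace $\ell^{-\vs-d/2}$ in Assumption \ref{a2} by $\exp(\ell^{-\vs})$ with $\vs>0$. The proof of Theorem \ref{t-main} with $\ell=(\frac14\log n)^{-1/\vs}$ then gives the rate $(\log n)^{-s/\vs}$, in place of the usual $(\log n)^{-\beta/\vs}$.

\textbf{Open questions.} Our market argument uses income to move $m$ at a fixed price, and we have not determined the rate without such a shifter. We have also not proved that the second terms are optimal for noninteger $\vs$, for $\vs<2$, or in triangular systems with $d>1$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
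Angrist, J., K. Graddy and G. Imbens (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Rev. Econ. Stud.} 67.

Armstrong, T. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{J. Econometrics} 181.

Berry, S. and P. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica} 86.

Blundell, R. and R. Matzkin (2014). Control functions in nonseparable simultaneous equations models. \emph{Quant. Econ.} 5.

Card, D., D. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83.

Cattaneo, M. and M. Farrell (2013). Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators. \emph{J. Econometrics} 174.

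Chen, X. and T. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quant. Econ.} 9; arXiv:1508.03365.

Chen, X., T. Christensen and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Rev. Econ. Stud.} 92; arXiv:2107.11869.

Chen, X. and W. Y. Gao (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.

Chetverikov, D. and D. Wilhelm (2017). Nonparametric instrumental variable estimation under monotonicity. \emph{Econometrica} 85.

D\"umbgen, L. and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes and E. Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics} 178.

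Hall, P. and J. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} 33.

Hausman, J. (1981). Exact consumer's surplus and deadweight loss. \emph{Amer. Econ. Rev.} 71.

Hausman, J. and W. Newey (1995). Nonparametric estimation of exact consumers surplus and deadweight loss. \emph{Econometrica} 63.

Horowitz, J. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64.

Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.

Kallus, N., A. Puli and U. Shalit (2018). Removing hidden confounding by experimental grounding. \emph{NeurIPS} 31.

Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27.

Lee, D. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{J. Econometrics} 142.

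Matzkin, R. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76.

Matzkin, R. (2015). Estimation of nonparametric models with simultaneity. \emph{Econometrica} 83.

Meunier, D., Z. Li, T. Christensen and A. Gretton (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Narcowich, F., J. Ward and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.

Newey, W., J. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 67.

Shen, Z., Z. Chen, D. Meunier, I. Steinwart, A. Gretton and Z. Li (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.

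Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix

\section{Auxiliary lemmas}\label{a-lem}

The three lemmas in this appendix are standard in kind. For the first see Cattaneo and Farrell (2013), and for the third see Narcowich, Ward and Wendland (2005). We take $n$ large throughout.

\begin{lemma}\label{l-ls}
Let a regressor have a density between two positive constants on a rectangle in $\R^k$. Divide the rectangle into congruent cells with sides of order $t$, where $N:=nt^k\ge\log^2n$. Then whp every cell contains between $cN$ and $CN$ observations. Moreover, whp the cellwise least squares polynomial of fixed degree fitted to responses $y_j$ equals $\sum_ja_j(x)y_j$, where the sum runs over the cell containing $x$. The weights depend only on the regressors, reproduce polynomials of that degree, and satisfy $|\partial^\alpha a_j(x)|\le Ct^{-|\alpha|}/N$.
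\end{lemma}

\begin{proof}
In each cell use monomials in coordinates centered at the cell and divided by $t$. Their Gram matrix, divided by $N$, has an expectation with eigenvalues in $[c,C]$. By Bernstein's inequality and a union bound, whp all entries in all cells are within $C\sqrt{(\log n)/N}=o(1)$ of their expectations. The inverses are therefore bounded, and the claims follow from the least squares formula.
\end{proof}

Call a class of functions \emph{small} if it is uniformly bounded and, for some $\nu<2$ and all $\delta\in(0,1]$, it has a $\delta$-net in sup-norm with at most $\exp(C\delta^{-\nu})$ elements. A H\"older ball of order $a$ on a rectangle in $\R^k$ has exponent $\nu=k/a$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

\begin{lemma}\label{l-chain}
Let $\Omega$ be a small class. Let $G$ be a random linear functional on bounded functions such that $|G(\omega)|\le C\sqrt n\|\omega\|_\infty$ and $\PP(|G(\omega)|>x\|\omega\|_\infty)\le2e^{-x^2/C}$ for all $\omega$ and all $x>0$. Then for every $K$, $\sup_\Omega|G|\le C_K\sqrt{\log n}$ with probability at least $1-n^{-K}$.
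\end{lemma}

\begin{proof}
Approximate $\omega$ successively in $2^{-j}$-nets, $0\le j\le\log_2n$. At level $j$ there are at most $\exp(C2^{j\nu})$ possible increments, each of sup-norm at most $C2^{-j}$. By a union bound, with probability at least $1-n^{-K}$, $|G|$ is at most $C_K2^{-j}(2^{j\nu/2}+\sqrt{\log n})$ on every increment of every level $j$. Since $\nu<2$, these bounds sum to at most $C_K\sqrt{\log n}$. The last approximation error contributes $O(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{l-samp}
Let $\|\Delta\|_{C^s}\le C$ on $\mathbb B(y_0,c_0)$. Suppose every point of $\mathbb B(y_0,c_0/2)$ is within distance $\ell$ of a point where $|\Delta|\le C\ell^s$. If $\ell/c_0$ is sufficiently small, then $|\partial^\alpha\Delta(y_0)|\le C'\ell^{s-|\alpha|}$ for $|\alpha|<s$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of $\Delta$ at $y_0$ of degree $s-1$. For $K\ge1$ let $S=\max_{\mathbb B(y_0,K\ell)}|\Pi|$, attained at $y$. By scaling and equivalence of norms on polynomials, $|\nabla\Pi|\le C_1S/(K\ell)$ on $\mathbb B(y_0,2K\ell)$, where $C_1\geq1$ depends only on $s$ and $d$. Take $K=2C_1$ and require $2K\ell\le c_0$. Choose $y'$ within distance $\ell$ of $y$ with $|\Delta(y')|\le C\ell^s$. Then
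\[
S\le|\Pi(y')|+S/2\le|\Delta(y')|+C(2K\ell)^s+S/2 ,
\]
so $S\le C\ell^s$. Finally, $|\partial^\alpha\Delta(y_0)|=|\partial^\alpha\Pi(y_0)|\le C\ell^{-|\alpha|}S$.
\end{proof}

\section{Proofs}\label{a-proofs}

\subsection{Proofs of the upper bounds}

\begin{proof}[\textbf{Proof of Lemma \ref{l-rep}}]
\textbf{Result (1).} By independence and a change of variables, $X$ has on $\X_1$ the conditional density
\[
f(x\mid v)=f_W(\gamma(x,v))\,|\det D_x\gamma(x,v)|
\]
given $V=v$. The determinant does not change sign on $\X_1$, so $\|f(\cdot\mid v)\|_{C^s}\le C$ uniformly in $v$. Assumption \ref{a3}(ii) gives
\[
f_X(x)=E[f(x\mid V)],\qquad b(x)f_X(x)=E\big[E[u\mid V]\,f(x\mid V)\big].
\]
Since $E|u|\le C$, we may differentiate $s$ times under both expectations, and both functions have bounded $C^s$ norm. So does their ratio, because $f_X\ge1/L$.

\textbf{Result (2).} If $P\le p$, then $h_0(p,Z)\le h_0(P,Z)$, and so $g(W_1,h_0(p,Z),V)\le P\le p$. If $P>p$, the same monotonicity gives $g(W_1,h_0(p,Z),V)\ge P>p$. As $Z$ is independent of $(W_1,V)$, this proves (\ref{Gam}).

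By Assumption \ref{a4}(ii)--(iii), $\Gamma(p,y)=E[F_{W_1}(\gamma(p,y,V))]$. Hence $\Gamma$ has bounded $C^s$ norm on $\mathcal P_1\times\R$. It is nonincreasing in $y$. Since its second derivatives are bounded, there is $c>0$ such that $\partial_y\Gamma\le-1/(2L)$ whenever $y$ is within distance $c$ of the interval $\mathcal Y=h_0(\X_1)$.

Choose a smooth nondecreasing function $\chi$ that vanishes on $\mathcal Y$, has $\chi'=1$ at distance $c$ or more from $\mathcal Y$, and has derivatives of orders $1,\dots,s$ bounded by $C$. For each $p\in\mathcal P_1$, the map $y\mapsto\Gamma(p,y)-\chi(y)$ is a bijection of $\R$ with derivative at most $-1/(2L)$. Let $H_0(p,\cdot)$ be its inverse. Then (\ref{repM}) holds. The implicit function theorem bounds the derivatives of $H_0$ of orders $1,\dots,s$. Lastly, $H_0(p,\cdot)$ is $2L$-Lipschitz and takes a value in $[-L,L]$ on $[0,1]$, so $|H_0|\le3L$ there.
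\end{proof}

We record two consequences. In the triangular model, $m=h_0+b$ lies in a H\"older ball of order $\beta$ on $\X_1$. In the market model, (\ref{Gam}) shows that on $\X_1$
\begin{equation}\label{mreg}
m\text{ is $C$-Lipschitz},\qquad \partial_zm\le-L^{-2},
\end{equation}
and that the sections $m(p,\cdot)$ lie in a common H\"older ball of order $\beta$.

\begin{lemma}\label{l-first}
In either model, whp,
\[
e_n:=\sup_{H\in\mathcal G}\big\|1_{\X_1}(X)\{H(X,\wh m(X))-H(X,m(X))\}\big\|_n\le C\sqrt{\en}.
\]
\end{lemma}

\begin{proof}
Primes denote observations from the first part of the sample. Condition on the whole second part and on the regressors of Step 1, which are the $X_j'$ in the triangular model and the $Z_j'$ in the market. Work on the event of Lemma \ref{l-ls} for both parts.

Rectangles select at most $(n+1)^{2d}$ distinct subsets of the second part. For a rectangle $D$, let $I_D=\{i:W_i\in D,\ X_i\in\X_1\}$. Let $n_{D,Q}$ be the number of $i\in I_D$ that fall in the cell (or bin) $Q$. Since $n_{D,Q}\le CN$,
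\begin{equation}\label{count}
\sum_Q\ \sum_{j\in Q}(n_{D,Q}/N)^2\le C\sum_Qn_{D,Q}^2/N\le Cn_D .
\end{equation}
Note also that $\|v\|_n\le\max_i|v_i|$.

\emph{Triangular model.} Here $H(x,\wh m)-H(x,m)=\wh m-m$ for all $H$. By polynomial reproduction,
\[
\wh m(x)-m(x)=\sum_ja_j(x)\{Y_j'-m(X_j')\}+O(t^\beta),
\]
and $t^\beta=o(n^{-1/2})$ because $\beta>d/2$. The terms $Y_j'-m(X_j')$ are conditionally independent, centered and sub-Gaussian. After summing over $i\in I_D$, a term from cell $Q$ has a coefficient of size at most $Cn_{D,Q}/N$. By (\ref{count}) the sum is sub-Gaussian with variance proxy $Cn_D$. A union bound over $D$ gives the claim.

\emph{Market model.} For $z$ in the bin $Q$, which contains $N_Q$ observations of the first part, put
\[
\xi(p,z)=\frac1{N_Q}\sum_{j\in Q}\big(1\{P_j'\le p\}-m(p,Z_j')\big).
\]
By (\ref{mreg}), $\wh m-m=\xi+O(t)$. Hoeffding's inequality gives whp $|\xi(X_i)|^2\le C(\log n)/N\le C\sqrt{\en}$ for all $X_i\in\X_1$. Taylor's formula then yields, uniformly in $H\in\mathcal G$,
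\[
H(X_i,\wh m(X_i))-H(X_i,m(X_i))=\omega_H(X_i)\xi(X_i)+O(\sqrt{\en}),\qquad \omega_H(p,z)=\partial_rH(p,m(p,z)).
\]
The class $\{\omega_H:H\in\mathcal G\}$ is small, with exponent $2/(s-1)\le1$. For fixed $D$, the functional $G(\omega)=n_D^{-1/2}\sum_{i\in I_D}\omega(X_i)\xi(X_i)$ is a sum over $j$ of independent centered terms. A term from bin $Q$ is bounded by $C\|\omega\|_\infty n_{D,Q}/(N\sqrt{n_D})$. By (\ref{count}) and Hoeffding's inequality, Lemma \ref{l-chain} applies. A union bound over $D$ completes the proof.
\end{proof}

\begin{lemma}\label{l-pop}
Let Assumption \ref{a1}(i) hold and let $\mathcal F$ be a nonrandom small class. Then whp $\|T\phi\|_*\le\sqrt2\,\|\phi(X)\|_n+C\sqrt{\en}$ for all $\phi\in\mathcal F$.
\end{lemma}

\begin{proof}
Write $\PP(D)$ for $\PP(W\in D)$. Consider the at most $(n+1)^{2d}$ open rectangles whose endpoints are marginal quantiles of $W$ of orders $j/n$, including $\pm\infty$. Every rectangle $D$ contains one of these, say $D'$ (possibly empty), with $\PP(D\setminus D')\le\min\{\PP(D),2d/n\}$. Restricting the supremum in $\|T\phi\|_*$ to these rectangles therefore lowers it by at most $C/\sqrt n$.

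Fix a large constant $C_1$. Rectangles with $\PP(D)<C_1\en$ contribute at most $C\sqrt{\en}$. For all the others, Bernstein's inequality gives $n_D\ge n\PP(D)/2$ whp.

Fix such a $D$ and condition on the indicators $1\{W_i\in D\}$. The $X_i$ with $W_i\in D$ are then independent draws from the law of $X$ given $W\in D$. By Hoeffding's inequality, Lemma \ref{l-chain} applies to
\[
G(\phi)=n_D^{-1/2}\sum_{i:\,W_i\in D}\big(\phi(X_i)-E[\phi(X)\mid W\in D]\big).
\]
Moreover,
\[
\PP(D)^{1/2}\,\big|E[\phi(X)\mid W\in D]\big|\le\sqrt2\,\|\phi(X)\|_n+\sqrt{2/n}\;|G(\phi)| .
\]
A union bound over $D$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-main}}]
\textbf{Step 1: the moments are small.} Let $\mathcal F=\{h_{H,k,m}-h_0:H\in\mathcal G,\ k\in\mathcal H\}$. This class is nonrandom and small. In the triangular model its exponent is $d/\beta<2$. In the market, $\mathcal G$ has exponent $2/s$. Covering the sections $h(p,\cdot)$ at $O(1/\delta)$ equally spaced prices shows that $\mathcal H$ has exponent $1+1/\beta<2$.

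Given the instruments, the $u_i$ are independent, centered and sub-Gaussian. A union bound over the subsets selected by rectangles gives $\|u\|_n\le C\sqrt{\en}$ whp.

Put $\phi=h_{\wh H,\wh k,m}-h_0\in\mathcal F$. By Lemma \ref{l-rep}, $(H_0,h_0)$ is feasible in (\ref{crit}) and $h_{H_0,h_0,m}=h_0$. The criterion at this pair is at most $\|u\|_n+e_n$. At $(\wh H,\wh k)$ it is at least $\|\phi(X)\|_n-\|u\|_n-e_n$. Hence $\|\phi(X)\|_n\le2\|u\|_n+2e_n+1/n$. Lemmas \ref{l-first} and \ref{l-pop} give $\|T\phi\|_*\le C\sqrt{\en}$ whp.

\textbf{Step 2: inversion.} Let $\ell=\en^{1/(2s+2\vs+d)}$, so that $\ell^{-\vs-d/2}\sqrt{\en}=\ell^s=\eta_n$. The function $\phi$ is continuous on $\X_1$. By Assumption \ref{a2},
\begin{equation}\label{zeros}
\text{every ball }\mathbb B(x,\ell)\subset\X_1\text{ contains a point where }|\phi|\le C\ell^s .
\end{equation}
In the triangular model, write $\wh H(x,r)=r-\wh b(x)$. Then $\phi=b-\wh b$ on $\X_1$, so $\|\phi\|_{C^s(\X_1)}\le2M$. Lemma \ref{l-samp} at each point of $\X_0$ proves both claims.

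In the market, $\phi=\Delta\circ\Psi$ on $\X_1$, where $\Delta=\wh H-H_0$ has $C^s$ norm at most $2M$ and $\Psi(p,z)=(p,m(p,z))$. Choose $c_1>0$ such that $\mathbb B(x_0,2c_1)\subset\X_1$ for all $x_0\in\X_0$. Fix $x_0=(p_0,z_0)\in\X_0$ and let $(p,r)\in\mathbb B(\Psi(x_0),c_0)$, where $c_0$ is a small constant.

By (\ref{mreg}), $|m(p,z_0)-r|\le Cc_0$. The intermediate value theorem then gives $z$ with $m(p,z)=r$ and $|z-z_0|\le CL^2c_0$. So for $c_0$ small,
\[
\mathbb B(\Psi(x_0),c_0)\subset\Psi(\mathbb B(x_0,c_1))\subset\mathcal P_1\times[0,1].
\]
Since $\Psi$ is Lipschitz, (\ref{zeros}) shows that each point of the ball on the left is within distance $C\ell$ of a point where $|\Delta|\le C\ell^s$. Lemma \ref{l-samp} gives $|\phi(x_0)|=|\Delta(\Psi(x_0))|\le C\ell^s$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c-rate}}]
Apply Lemma \ref{l-ls} with $t\asymp\en^{1/(2\beta+k)}$, where $k=d$ in the triangular model and $k=1$ in the market. By polynomial reproduction, the conditional bias of $\partial^\alpha\wt m$ is $O(t^{\beta-|\alpha|})$. In each cell, the stochastic part of each rescaled polynomial coefficient is sub-Gaussian with variance proxy $C/N$. Take a union bound over cells and, in the market, over the $O(n)$ grid prices. This bounds the stochastic error whp by $Ct^{-|\alpha|}\sqrt{(\log n)/N}=O(t^{\beta-|\alpha|})$. Rounding the price adds $O(1/n)$, and truncation does not increase the error.

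Now write
\[
\wh h-h_0=\{\wh H(\cdot,\wt m)-\wh H(\cdot,m)\}+\{\wh H(\cdot,m)-h_0\}.
\]
The first term equals $\wt m-m$ in the triangular model and is at most $M|\wt m-m|$ in absolute value in the market. Theorem \ref{t-main} bounds the second. The thresholds follow by comparing exponents.
\end{proof}

\subsection{Proofs for the examples and the lower bounds}

\begin{proof}[\textbf{Proof of Proposition \ref{p-ex}}]
The maps $\gamma$ are $(x-A)/B$, $(p-A-y)/B$ and $(p-A-\Lambda y)/B$. They are linear with bounded slopes, and the normal density $f$ of $W_1$ is smooth and positive. This gives all the conditions except Assumption \ref{a2}.

For that assumption we use one property of $(A,B)$. There is a differential operator $\mathcal D$ with smooth coefficients such that, in the sense of distributions,
\begin{equation}\label{inv}
\mathcal D\big(w\mapsto E\varphi(A+Bw)\big)=\varphi\qquad\text{for every bounded measurable }\varphi .
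\end{equation}
Indeed, $F(y)=E\varphi(A+y)$ satisfies $F-F''=\varphi$. If $B$ has Pareto index $a$, then $F_1(w)=EF(Bw)$ is continuous and satisfies $F_1-wF_1'/a=F$. So $\mathcal D=(1-\partial^2)(1-w\partial/a)$, which has order 3. For later use we argue (a) and (b) for any operator of order $\vs$ that satisfies (\ref{inv}). Let $\mathcal D^*$ be its formal adjoint. Let $\kappa_{x,\ell}$ be a fixed smooth probability density on $[-1,1]$, translated and rescaled to $[x-\ell,x+\ell]$.

(a) With $q=\mathcal D^*\kappa_{x,\ell}/f$, (\ref{inv}) gives $E[q(W)\phi(X)]=\int\kappa_{x,\ell}\,\phi$. By continuity this is a value of $\phi$ on $\mathbb B(x,\ell)$. Since $\|q'\|_{L^1}\le C\ell^{-\vs-1}$, (\ref{rect}) bounds it by $C\ell^{-\vs-1/2}\|T\phi\|_*$.

(b) Let $\mathsf p(\xi,z)$ be the unique solution of $p=\clip(\xi+h_0(p,z))$. It is Lipschitz, because $p-h_0(p,z)$ has slope at least one in $p$. Put $\varphi_z(\xi)=\phi(\mathsf p(\xi,z),z)$, so that $T\phi(w,z)=E\varphi_z(A+Bw)$. For a compactly supported and sufficiently smooth $Q(\xi,z)$, let $q=\mathcal D^*Q/f$, with $\mathcal D^*$ acting on the first variable. By (\ref{inv}),
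\begin{equation}\label{dual}
E[q(W)\phi(X)]=\iint Q(\xi,z)\,\varphi_z(\xi)\,d\xi\,dz .
\end{equation}
Given $x=(p_0,z_0)$, take $Q=\kappa_{\xi_0,c\ell}(\xi)\,\kappa_{z_0,c\ell}(z)$ with $\xi_0=p_0-h_0(x)$ and $c$ small. Then (\ref{dual}) is an average of values of $\phi$ on $\mathbb B(x,\ell)$. Since $\|\partial_1\partial_2q\|_{L^1}\le C\ell^{-\vs-2}$, (\ref{rect}) bounds it by $C\ell^{-\vs-1}\|T\phi\|_*$.

(c) Identity (\ref{dual}) still holds when $\varphi_z(\xi)$ is the mean over $\Lambda$ of $\phi(\mathsf p,z)$, where $\mathsf p$ solves $p=\clip(\xi+\Lambda h_0(p,z))$. For $\xi\ge0$ and $0\le p<1$ we have $\PP(\mathsf p\le p)=(p-\xi)_+/h_0(p,z)$.

Let $K$ be the distribution function of $\kappa_{p_0,\ell/2}$. Set $Q_0(\xi,z)=\partial_\xi^2\{h_0(\xi,z)K(\xi)\}$ for $\xi\in[0,1]$, and $Q_0=0$ for $\xi<0$. Extend $Q_0$ to a $C^5$ function that vanishes for $\xi\ge2$ and has $\int Q_0(\xi,z)\,d\xi=1$ for each $z$. The last condition is met by adding a $z$-dependent multiple of a fixed bump in $(1,2)$. The $C^5$ norm of $Q_0$ is then bounded by a fixed power of $1/\ell$.

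Integrating by parts twice gives $\int Q_0(\xi,z)\PP(\mathsf p\le p)\,d\xi=K(p)$ for $p<1$. The resulting signed mixture of price laws has total mass one, so it is the law with density $\kappa_{p_0,\ell/2}$. With $Q=Q_0(\xi,z)\kappa_{z_0,\ell/2}(z)$, (\ref{dual}) is again an average of $\phi$ over $\mathbb B(x,\ell)$. By (\ref{rect}) it is at most $C\|T\phi\|_*$ times a fixed power of $1/\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-lb}}]
We use Theorem 2.5 of Tsybakov (2009). Suppose a null model and $J\ge2$ alternatives have targets that are pairwise at distance at least $2r$. Suppose each alternative has Kullback--Leibler divergence at most $(\log J)/10$ from the null. Then every estimator errs by at least $r$ in one of these models, with probability bounded away from zero.

In each family below, $\ell$ is a positive power of $\en$. The alternatives add $J\asymp1/\ell$ bumps of width $O(\ell)$ with disjoint supports, each multiplied by a small constant $c_*$. It therefore suffices to bound the divergence per observation by $Cc_*^2\en$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Let $e$ be standard normal and independent of the other primitive variables. The suprema in the theorem may be taken over each family separately.

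\textbf{Market: the null model.} Let $\vs\ge2$ be an integer. Let $W_1$ be standard normal and $Z$ uniform. Let $A$ be the sum of a standard Laplace variable and $\vs-2$ standard exponential variables, all independent. Then (\ref{inv}) holds with $B=1$ and $\mathcal D=(1-\partial^2)(1-\partial)^{\vs-2}$. Take
\[
h^0(p,z)=2-p+z,\qquad g^0(w,y,A)=\clip(w+y+A),\qquad u=e .
\]
By the proof of Proposition \ref{p-ex}(b), the market model holds. It continues to hold, with a common $L$, when $h^0$ is replaced by any function close to it in H\"older norm of order $\beta$. These are textbook markets with supply shock $A-e$.

\textbf{Market: the first term.} Keep $g^0$ and let $h^j=h^0+\delta_j(z)$, where $\delta_j(z)=c_*\ell^\beta\psi((z-z_j)/\ell)$ and $\ell=\en^{1/(2\beta+1)}$. The data are a function, not depending on $j$, of
\[
\big(W_1,\ Z,\ A+\delta_j(Z),\ e+\delta_j(Z)\big).
\]
Shifting a standard Laplace or normal law by $a$ gives divergence at most $a^2/2$. The divergence per observation is thus at most $E\delta_j(Z)^2\le Cc_*^2\en$. The separation is of order $\ell^\beta$. The model grows with $\vs$, so the case $\vs=2$ gives this bound for all real $\vs\ge2$.

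\textbf{Market: the second term.} Let $\ell=\en^{1/(2s+2\vs+2)}$ and define
\[
\theta_j(\xi)=c_*\ell^{s+\vs}\psi\Big(\frac{\xi-\xi_j}{\ell}\Big),\qquad
\delta_j(p,z)=(\mathcal D\theta_j)(2p-z-2)\ \psi\Big(\frac{z-z_0}{\ell}\Big).
\]
Choose the centers so that the supports of the $\delta_j$ in $\R^2$ are disjoint subsets of $\X_0$. Then $\|\delta_j\|_{C^s}\le Cc_*$ and $\|\delta_j\|_\infty\asymp c_*\ell^s$. Let $h^j=h^0+\delta_j$.

We change the supply curve so that prices stay exactly as in the null. Let $\Theta_j(p,\cdot)$ be the inverse of $y\mapsto y+\delta_j(p,y+p-2)$. Then $\Theta_j(p,h^j(p,z))=h^0(p,z)$. Put
\[
\gamma^j(p,y,A)=p-\Theta_j(p,y)-A .
\]
For small $c_*$, this function has bounded derivatives of orders $1,\dots,s$, with $\partial_p\gamma^j\ge1/2$ and $\partial_y\gamma^j\le-1/2$. Let $g^j(w,y,A)$ be $\clip$ applied to the root $p$ of $\gamma^j(p,y,A)=w$. Because $\gamma^j(p,h^j(p,z),A)=p-h^0(p,z)-A$, the null price
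\[
P=\clip\big((W_1+A+Z+2)/2\big)
\]
also solves (\ref{price}) for $(g^j,h^j)$. So Assumption \ref{a4} holds. Assumption \ref{a2} holds because the law of $(X,W)$ is unchanged.

We have $\delta_j(X)=(\mathcal D\theta_j)(W_1+A)\,\psi((Z-z_0)/\ell)$, since both sides vanish when the price is clipped. As $\mathcal D$ has constant coefficients, (\ref{inv}) gives $T\delta_j(w,z)=\theta_j(w)\psi((z-z_0)/\ell)$. Set $Y=h^0(X)+T\delta_j(W)+e$. Then $u=Y-h^j(X)$ satisfies Assumption \ref{a1}. The divergence per observation is $\frac12E[T\delta_j(W)^2]\le Cc_*^2\ell^{2s+2\vs+2}=Cc_*^2\en$. This proves Result (2).

\textbf{Triangular system: the first term.} Let $W$ be standard normal in $\R^d$, let $X=\clip(W)$ coordinatewise, and let $u=e$. Apply (\ref{rect}) to a product of bumps divided by $f_W$. This gives Assumption \ref{a2} with $\vs=0$, and hence with every $\vs$. Take the null $h_0=0$ and alternatives $c_*\ell^\beta\prod_i\psi((x_i-x_{j,i})/\ell)$ with $\ell=\en^{1/(2\beta+d)}$. The divergence per observation is at most $Cc_*^2\en$, and the derivatives are separated by order $\ell^{\beta-|\alpha|}$.

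\textbf{Triangular system: the second term.} Let $d=1$, let $W$ be standard normal, and put $k_i(a)=a^{i-1}e^{-a}/(i-1)!$ for $a>0$. Write $k=k_\vs$. If $A$ has density $k$, then (\ref{inv}) holds with $B=1$ and $\mathcal D=(1-\partial)^\vs$. With $\ell=\en^{1/(2s+2\vs+1)}$, define
\[
\theta(w)=c_*\ell^{s+\vs}\psi\Big(\frac{w-x_j}{\ell}\Big),\qquad \delta=\mathcal D\theta,\qquad \lambda(w,a)=\theta(w)-\delta(w+a),
\]
where $\theta$ is supported in $\X_0$. The null is $\theta=0$. We have $\|\theta\|_{C^{s+\vs}}\le Cc_*$ and $\int k(a)\lambda(w,a)\,da=0$ for each $w$. The structural function will be $h_0=\delta$.

Let $V=(\sigma,U)$, where $\sigma$ is a fair sign and $U$ is uniform on $(0,1)$, independent of each other and of $W$. Let $a_V(w)$ be the $U$-quantile of the density $k(a)\{1+\sigma\lambda(w,a)\}$. Set
\[
g(w,V)=\clip(w+a_V(w)),\qquad A=a_V(W).
\]
Averaging over $\sigma$ shows that $A$ has density $k$ and is independent of $W$. So the law of $(X,W)$ is the same in all these models. It satisfies Assumption \ref{a2} by the proof of Proposition \ref{p-ex}(a), and $f_X$ is bounded below on $\X_1$. Bayes' rule gives $E[\sigma\mid W,A]=\lambda(W,A)$.

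Draw $Y\in\{-2,2\}$ with $E[Y\mid V,W]=\delta(X)+\sigma$. Then $u=Y-\delta(X)$ is bounded and $E[u\mid V,W]=\sigma$. This verifies Assumptions \ref{a1} and \ref{a3}(i)--(ii). Since $\delta(X)=\delta(W+A)$, we get $E[Y\mid W,A]=\theta(W)$. The divergence per observation is at most the $\chi^2$ divergence $E\theta(W)^2/4\le Cc_*^2\en$. The derivatives of order $|\alpha|$ are separated by order $\ell^{s-|\alpha|}$.

It remains to verify Assumption \ref{a3}(iii). Differentiating the equation that defines the quantile gives
\begin{equation}\label{ode}
a_V'(w)=-\frac{\sigma R(w,a_V(w))}{1+\sigma\lambda(w,a_V(w))},\qquad
R(w,a)=\frac1{k(a)}\int_0^ak(y)\,\partial_w\lambda(w,y)\,dy .
\end{equation}
We claim that $\|R\|_{C^s(\R\times(0,\infty))}\le Cc_*$. Integrate by parts using $k(0)=0$, and substitute $y=ra$:
\[
R(w,a)=-\delta(w+a)+\int_0^1e^{a(1-r)}\Big[ar^{\vs-1}\theta'(w)+\big((\vs-1)r^{\vs-2}-ar^{\vs-1}\big)\delta(w+ra)\Big]dr .
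\]
This proves the claim for $a\le1$.

For $a\ge1$, use $\int_0^ak\lambda=-\int_a^\infty k\lambda$ and $k_i+k_i'=k_{i-1}$, with $k_0=0$. Repeated integration by parts gives
\[
R(w,a)=\sum_{i=1}^{\vs}\frac{k_i(a)}{k(a)}\Big\{\big((1-\partial)^{i-1}\theta'\big)(w+a)-\theta'(w)\Big\}.
\]
Each ratio $k_i/k$ is a constant multiple of $a^{i-\vs}$, and only derivatives of $\theta$ up to order $\vs$ appear. The claim follows.

By (\ref{ode}), for small $c_*$ the map $w\mapsto w+a_V(w)$ has derivative in $[1/2,3/2]$. Its derivatives of orders $1,\dots,s+1$ are bounded uniformly in $V$. Its inverse is therefore a map $\gamma(\cdot,V)$ of the required kind. This proves Result (1).
\end{proof}

\subsection{Proofs for Section \ref{s-wel}}

\begin{proof}[\textbf{Proof of Corollary \ref{c-band}}]
Suppose the band for $m$ covers and the bound of Theorem \ref{t-main} holds. Then $h_0(x)=\wh H(x,r)+a$ with $r=m(x)\in\mathcal C_n(x)$ and $|a|\le C\eta_n\le a_n$. The width bound follows from $|\partial_r\wh H|\le M$.
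\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-cs}}]
Condition on the first two parts of the sample and on the incomes in the third. Work on the events of Theorem \ref{t-main} and Lemma \ref{l-ls}. There are $O(n^2)$ possible starting points $(\pi_0,z_0)$. From each, run (\ref{euler}) until it leaves $\X_0$. This sequence does not depend on $p^0$.

Prices in different bins are conditionally independent, and $\pi_j$ depends only on the bins already visited. By (\ref{mreg}), while $(\pi_j,z_j)\in\X_0$,
\[
\check m_j(\pi_j)=m(\pi_j,z_j)+\xi_j+O(t).
\]
Here the $\xi_j$ are martingale differences that are conditionally sub-Gaussian with variance proxy $C/(nt)$. In particular, whp $\xi_j^2\le C\sqrt{\en}$ for all $j$ and all starting points. Since $t\asymp\sqrt{\en}\le\eta_n$, Taylor's formula and Theorem \ref{t-main} give
\[
\wh H(\pi_j,\check m_j(\pi_j))=h_0(\pi_j,z_j)+\partial_r\wh H(\pi_j,m(\pi_j,z_j))\,\xi_j+O(\eta_n).
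\]
The truncation in (\ref{euler}) is then inactive, and
\[
\pi_{j+1}=\pi_j-\frac{t}{h_0(\pi_j,z_j)}+t\,\omega_j\xi_j+O(t\eta_n),\qquad
\omega_j=\frac{\partial_r\wh H(\pi_j,m(\pi_j,z_j))}{h_0(\pi_j,z_j)^2}.
\]
The weights $\omega_j$ are bounded and predictable, and there are at most $1/t$ steps. The martingale $\sum_jt\,\omega_j\xi_j$ therefore has variance proxy $C/n$. By the Azuma--Hoeffding inequality and a union bound, whp all its partial sums are $O(\sqrt{\en})$, for all starting points.

Extend $1/h_0$ from $\X_1$ to $\R^2$ by projecting onto $\X_1$. The extension is Lipschitz and takes values in $[1/L,L]$. Let $\pi(z)$ solve $\pi'=1/h_0(\pi,z)$ with $\pi(z^1)=p^1$, so that $\pi$ is the inverse of $\zeta$ along the path. It satisfies $\pi(z_{j+1})=\pi(z_j)-t/h_0(\pi(z_j),z_j)+O(t^2)$, and $|\pi_0-\pi(z_0)|=O(t)$. Subtracting the two recursions and summing,
\[
|\pi_j-\pi(z_j)|\le C\eta_n+Ct\sum_{i<j}|\pi_i-\pi(z_i)| .
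\]
The discrete Gronwall inequality gives $|\pi_j-\pi(z_j)|\le C\eta_n$, up to and including the exit step.

Let $z^*=\zeta(p^0)$, so that $\pi(z^*)=p^0$. Since $\pi'\ge1/L$, there is a constant $C_2$ such that $\pi_j>p^0$ when $z_j>z^*+C_2\eta_n$, and $\pi_j<p^0$ when $z_j<z^*-C_2\eta_n$. By the definition of $\mathcal T$, the sequence stays in $\X_0$ as long as $z_j\ge z^*-C_2\eta_n-t$. Hence $|\wh{\mathsf S}(\tau)-\mathsf S(\tau)|=|z_J-z^*|\le C\eta_n$, uniformly over $\mathcal T$. The bound for deadweight loss follows from Corollary \ref{c-rate}(2).
\end{proof}

\end{document}
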